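# Knowing What It Knows under Drift: Optimal Abstention Rates from Propagated Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that "knows what it knows" (KWIK) must answer every input to accuracy $\varepsilon$ or abstain and request a label. Existing abstention bounds assume a fixed target. We determine how often the learner must abstain when a linear target moves by up to $L$ per round. Our algorithm, TV-KWIK, adapts a recursion from safe time-varying optimization: enlarge the confidence set by the drift bound, then intersect it with new evidence. In dimension $d$, with oblivious inputs, noise level $\sigma$ and small failure probability $\delta$, the optimal long-run fraction of abstentions is
$$\Theta\Big(\min\Big\{1,\ \frac{dL}{\varepsilon}\Big(1+\frac{\sigma^2\ln(1/\delta)}{\varepsilon^2}\Big)\Big\}\Big).$$
Treating drift as misspecification gives $d^{3/2}$ in place of $d$, and we prove that this loss is unavoidable if only pointwise drift bounds are used. For kernel classes we give a bound in terms of Kolmogorov widths, with matching lower bounds under polynomial decay. These show that tracking can be polynomially more expensive than relearning each direction whenever it may have moved.

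## 1 Introduction

A learner receives inputs $x_1,\dots,x_T$ from a known subset $\mathcal X$ of the unit ball of a real Hilbert space. The correct answer in round $t$ is $\langle\theta_t,x_t\rangle$, where the target $\theta_t$ is unknown and changes with time. The learner either predicts a value $\hat y_t$ or abstains. Only an abstention reveals a label, $y_t=\langle\theta_t,x_t\rangle+\xi_t$. The problem is

$$
\begin{aligned}
\text{minimize }\ &\mathbb E[\text{number of abstentions}]\\
\text{subject to }\ &\Pr\big(|\hat y_t-\langle\theta_t,x_t\rangle|\le\varepsilon\text{ for every prediction made}\big)\ge1-\delta .
\end{aligned}\tag{1}
$$

A learner that satisfies the constraint in every admissible environment is *reliable*. An example is a software sensor in an ageing plant, which must order a laboratory measurement whenever it cannot vouch for its own reading.

### 1.1 Related Work

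**KWIK Learning** Learning with abstentions and no errors goes back to Rivest and Sloan [2], and Li et al. [3] introduced the KWIK model. For noisy linear regression, Strehl and Littman [4] obtained $\tilde O(d^3/\varepsilon^4)$ abstentions. Cesa-Bianchi et al. [5] obtained $\tilde O(d/\varepsilon^2)$ for oblivious inputs, and the confidence sets of [6] give $\tilde O(d^2/\varepsilon^2)$ for adaptive inputs. All of these results need a fixed target. To our knowledge, the optimal rate under drift was not known, even without noise.

**Learning under Drift** Error rates for drifting concepts were studied by Helmbold and Long [7], and label complexity by Hanneke et al. [8]. Closest to our setting, Moroshko and Crammer [9] bound the expected mistakes of a second-order selective sampler under drift. These guarantees concern total error and do not certify individual predictions.

**Forgetting and Misspecification** Sliding-window and discounted least squares [10, 11] fit a fixed parameter to recent data, and their bias under drift is larger than was first claimed [12]. One can also restart a static learner and treat the drift inside each window as misspecification. Misspecification is amplified by $\sqrt d$ [13, 14], so this approach needs a restart after every $\varepsilon/\sqrt d$ of drift. The resulting abstention rate scales as $d^{3/2}$.

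**Set-Valued Filtering and Safe Optimization** Ellipsoidal outer bounds for a moving state are classical [15, 16], and measurements triggered by the variance of a Kalman filter are studied in [17]. The TVSafeOpt algorithm of Li, Zagorowska, De Pasquale, Rupenyan and Lygeros [1] widens each confidence interval by a known drift bound and intersects it with an interval from a spatio-temporal kernel. Its certified set can therefore shrink. None of these works determines how many labels are needed against adversarial inputs.

### 1.2 Methodology and Contributions

**Methodology** We take the widen-and-intersect recursion of [1] and apply it to a set of parameters instead of to separate intervals. The safe set becomes the set of inputs on which the learner may predict. With the classical ellipsoidal relaxation, the recursion is a Kalman filter with fading memory. That form of filter is not new. The new step is to count the information it loses through widening, and to tune it so that this loss matches a lower bound.

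**Contributions** a) We give a reliable, polynomial-time learner for every domain $\mathcal X$, with an abstention bound in terms of Kolmogorov widths. b) We prove lower bounds for all randomized learners. They determine the rate up to constants for linear regression and for polynomially decaying ellipsoids, apart from one boundary exponent. For adaptive inputs in $\mathbb R^d$ they determine it up to one logarithm. c) Under pointwise drift, we show that the optimal exponent of the dimension is $3/2$. Without noise, this extends to general classes of bounded eluder dimension.

#### 1.2.1 Expected societal impact

The results quantify the continuing supply of labels that a deployed predictor needs in order to keep its accuracy guarantee. That guarantee is only as trustworthy as the drift bound given to the algorithm.

## 2 TV-KWIK Algorithm

### 2.1 Assumptions

**Assumption 2.1.** The domain $\mathcal X$ is compact and contains $0$. The targets satisfy $\|\theta_t\|\le B$ and $\|\theta_{t+1}-\theta_t\|\le L(t)$, where $B\ge\varepsilon$ and the deterministic sequence $L(t)$ are known.

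The input $0$ lets the environment pass a round and is used only in lower bounds. Kernel regression is the case in which $\mathcal X$ consists of feature vectors.

**Assumption 2.2.** Conditionally on the past and on $(\theta_t,x_t)$, the noise $\xi_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma\ge0$ known.

Inputs are *oblivious* if they are fixed in advance. They are *adaptive* if they may depend on the target and on the past interaction. We write $\mathfrak N^{\rm obl}\le\mathfrak N^{\rm ad}$ for the minimax values of (1) in these two cases.

We measure the domain by its Kolmogorov widths
$$a_n=\inf_{\dim \mathcal S<n}\ \sup_{x\in\mathcal X}\operatorname{dist}(x,\mathcal S),\qquad n\ge1,$$
where $\mathcal S$ ranges over linear subspaces. Define
$$D=\#\Big\{n:a_n>\frac{\varepsilon}{6B}\Big\},\qquad A=\sum_{n\le D}\frac{a_n}{\sqrt n},\qquad \iota=\ln\frac{40B^2}{\varepsilon^2}.$$
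If $D=0$, always predicting zero is reliable, so we assume $D\ge1$. Throughout, $\|z\|_M^2=\langle z,Mz\rangle$, and $c,C>0$ are universal constants.

### 2.2 Confidence Updates

The learner stores a positive semidefinite operator $M_t$ and a vector $b_t$, both initially zero. Its parameters are
$$W=\frac{\varepsilon\sqrt D}{A},\qquad \lambda=\varepsilon^2+2\sigma^2\Lambda,\qquad
\Lambda=\begin{cases}\ln(2T/\delta)&\text{for oblivious inputs},\\ \ln(2T/\delta)+133D\iota&\text{for adaptive inputs}.\end{cases}$$

Let $\chi_t\in\{0,1\}$ indicate an abstention. The intersection step adds the new evidence:
$$N_t=M_t+\chi_tx_tx_t^\top/\lambda. \tag{2}$$
For the widening step, put $\kappa_t=W/(W+L(t))$ and $q_t=WL(t)$, and set
$$G_t=\kappa_t(I+q_tN_t)^{-1},\qquad M_{t+1}=G_tN_t,\qquad b_{t+1}=G_t(b_t+\chi_ty_tx_t/\lambda). \tag{3}$$

If $N_t$ is invertible and $L(t)>0$, then (3) says
$$M_{t+1}^{-1}=\frac{N_t^{-1}}{\kappa_t}+\frac{L(t)^2}{1-\kappa_t}I.$$
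This describes an ellipsoid containing the Minkowski sum of $\{u:\|u\|_{N_t}\le1\}$ and the ball of radius $L(t)$. Unlike plain discounting, the update forgets well-measured directions faster than poorly measured ones.

### 2.3 Prediction and Abstention

The estimate and its width are
$$P_t=M_t+B^{-2}I,\qquad \hat y_t=\langle x_t,P_t^{-1}b_t\rangle,\qquad w_t=\|x_t\|_{P_t^{-1}}. \tag{4}$$

> **Algorithm 1: TV-KWIK**
>
> Set $M_1=0$ and $b_1=0$. For $t=1,\dots,T$:
> 1. Receive $x_t$ and compute (4).
> 2. If $3w_t\le\varepsilon$, predict $\hat y_t$. Otherwise abstain and observe $y_t$.
> 3. Apply (2) and (3).

A round takes $O(d^3)$ operations in $\mathbb R^d$. For a kernel, all updates take place in the span of the labeled inputs.

### 2.4 Reliability Guarantee

**Theorem 2.3.** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,
$$|\hat y_t-\langle\theta_t,x_t\rangle|\le3w_t\qquad\text{for all }t\le T.$$
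In particular, TV-KWIK is reliable.

The proof splits the error into drift, noise and regularization terms. The widening step keeps the drift term below $w_t$ however far the target has traveled. Appendix A gives the details.

### 2.5 Optimality Guarantee

For an interval of rounds $\mathcal I=[t_0,t_1]$, let $V_{\mathcal I}=\sum_{t_0\le t<t_1}L(t)$, and put $V=V_{[1,T]}$.

**Theorem 2.4.** For every input sequence and every interval $\mathcal I$, the number of abstentions of TV-KWIK in $\mathcal I$ is at most
$$C\Big(1+\frac{\sigma^2\Lambda}{\varepsilon^2}\Big)\Big(D\iota+\frac{V_{\mathcal I}}{\varepsilon}\sqrt D\sum_{n\le D}\frac{a_n}{\sqrt n}\Big).$$

Each abstention raises a log-determinant, and each widening lowers it. In each dyadic group of directions, the proof bounds the decrease by the trace that labels have supplied to that group. See Appendix B.1.

For the lower bounds, take a constant drift bound $L(t)=L>0$ and define
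$$\mathcal R(K)=T\min\Big\{1,\ \frac{KL}{\varepsilon}\Big(1+\frac{\sigma^2\ln(1/\delta)}{\varepsilon^2}\Big)\Big\},\qquad D'=\#\Big\{n:a_n\ge\frac{6\varepsilon}{B}\Big\}.$$

**Theorem 2.5.** Let $\delta\le1/32$ and $D'\ge1$.

(i) For every domain, $\mathfrak N^{\rm obl}\ge c\,\mathcal R\big(\max_{n\le D'}na_n\big)$.

(ii) For the ellipsoid $\mathcal X=\{x:\sum_nx[n]^2/a_n^2\le1\}$, whose widths are its semi-axes $a_n$,
$$\mathfrak N^{\rm obl}\ge c\,\mathcal R\Big(\frac{\sqrt{D'}}{k_0}\max_{n\le D'}\sqrt n\,a_n\Big),\qquad k_0=1+\frac{\ln(B/\varepsilon)}{\ln(2D')}.$$

(iii) For the unit ball of $\mathbb R^d$ and $B\ge120\varepsilon$, we have $\mathfrak N^{\rm ad}\ge cT\min\{1,d^2\sigma^2L/\varepsilon^3\}$.

Part (i) is the cost of relearning $n$ directions whenever they may have moved by $\varepsilon$. Part (ii) shows that the true cost can be larger: small movements in a few directions can conceal a large, fixed error in the others.

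Since $A\le(1+\ln D)\max_{n\le D}\sqrt n\,a_n$, part (ii) matches the drift term of Theorem 2.4 for oblivious inputs and every sequence of widths, up to logarithms and the constant change of scale between $D$ and $D'$. The proofs are in Appendices B.2 and B.3.

## 3 Examples

In this section $L(t)=L$, $\delta\le\min\{1/32,1/T\}$ and $B\ge120\varepsilon$. We also assume $V\ge B\iota$, so that the start-up cost does not dominate. Appendix C contains the proofs.

### 3.1 Linear and Kernel Regression

**Corollary 3.1.** In each case below, $\mathfrak N^{\rm obl}=\Theta(\mathcal R(K))$, and TV-KWIK attains this order.

| Domain | $K$ |
|---|---|
| Unit ball of $\mathbb R^d$ | $d$ |
| Any domain with $a_n\asymp n^{-s}$, $0<s<1/2$, and $B/\varepsilon$ large enough | $(B/\varepsilon)^{1/s-1}$ |
| Ellipsoid with $a_n=n^{-s}$, $s>1/2$ | $(B/\varepsilon)^{1/(2s)}$ |

The constants are universal in the first row. In the other rows they depend only on $s$ and on the constants in $a_n\asymp n^{-s}$. For adaptive inputs in the unit ball, up to a factor $O(\iota)$,
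$$\mathfrak N^{\rm ad}\asymp T\min\Big\{1,\ \frac{dL}{\varepsilon}\Big(1+\frac{\sigma^2(d+\ln(1/\delta))}{\varepsilon^2}\Big)\Big\}.$$

For $s\ge1$, the relearning bound of Theorem 2.5(i) gives only $K=1$. The true value on the ellipsoid grows polynomially in $B/\varepsilon$.

The upper bounds also cover the classification model of [5], in which $y_t\in\{-1,1\}$ has mean $\langle\theta_t,x_t\rangle$ and $\sigma=1$. With probability $1-\delta$, every prediction on an input with $|\langle\theta_t,x_t\rangle|>\varepsilon$ then has the Bayes-optimal sign.

### 3.2 Pointwise Drift

The drift bound in [1] is pointwise: the target functions satisfy $\sup_x|f_{t+1}(x)-f_t(x)|\le L$. This is also the only property of the drift that a reduction to misspecification uses.

For a function class $\mathcal F$, let $E$ be the largest length of a sequence of inputs in which every $x_i$ admits $f,f'\in\mathcal F$ with
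$$\sum_{j<i}\big(f(x_j)-f'(x_j)\big)^2\le4\varepsilon^2,\qquad |f(x_i)-f'(x_i)|>2\varepsilon .$$
Thus $E$ is at most the $2\varepsilon$-eluder dimension of Russo and Van Roy [18].

**Theorem 3.2.** Replace the norm bound on the drift by the pointwise bound.

(i) For linear targets, the largest value of $\mathfrak N^{\rm obl}$ over domains in $\mathbb R^d$ is $\Theta(\mathcal R(d^{3/2}))$.

(ii) For $\sigma=0$ and targets in any class $\mathcal F$, some learner never errs and abstains at most $E+E^{3/2}V/\varepsilon$ times. In the worst case over classes, the coefficient $E^{3/2}$ is optimal up to a constant.

The improvement from $d^{3/2}$ to $d$ therefore requires using the drift bound in parameter space.

## 4 Limitations and Conclusion

**Limitations** The drift bounds must be known, and the constants are not optimized. A logarithmic gap remains at $s=1/2$ and for adaptive inputs, where the additional lower bound covers only the ball. When $s>1/2$, we determine the worst case over domains with the given widths. A particular domain, such as that of a smooth Matérn kernel, may be easier than the ellipsoid. We report no experiments.

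**Conclusions** Widening and intersecting a confidence set gives the optimal abstention rate for drifting linear targets. The cost per $\varepsilon$ of drift is of order $d$ under Euclidean drift and $d^{3/2}$ under pointwise drift, multiplied by the number of labels needed to average out the noise.

## A Proof of Reliability Guarantee

Define $\alpha_1=\zeta_1=0$ and
$$\alpha_{t+1}=G_t\alpha_t-M_{t+1}(\theta_{t+1}-\theta_t),\qquad \zeta_{t+1}=G_t(\zeta_t+\chi_t\xi_tx_t/\lambda).$$
Induction using (2) and (3) gives
$$b_t-M_t\theta_t=\alpha_t+\zeta_t. \tag{5}$$

The operators $N_t$, $G_t$ and $M_{t+1}$ commute. An eigenvalue $\nu$ of $N_t$ corresponds to the eigenvalue $g=\kappa_t/(1+q_t\nu)\le1$ of $G_t$, and to $g\nu$ for $M_{t+1}$. We write
$$\gamma_t=\ln(1+\chi_tw_t^2/\lambda).$$

**Lemma A.1.** For all $t$ and $z$, $|\langle z,\alpha_t\rangle|\le\|z\|_{M_t}$.

*Proof by induction.* The claim holds at $t=1$. If it holds at $t$, then $M_t\preceq N_t$ gives
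$$|\langle z,\alpha_{t+1}\rangle|\le\|G_tz\|_{N_t}+L(t)\|M_{t+1}z\|.$$
If $L(t)=0$, this is the claim at $t+1$. Otherwise, by Cauchy–Schwarz, the square of the right side is at most
$$\Big\langle z,\Big(\frac{G_tN_tG_t}{\kappa_t}+\frac{L(t)^2M_{t+1}^2}{1-\kappa_t}\Big)z\Big\rangle.$$
Since $L(t)^2\kappa_t/(1-\kappa_t)=q_t$, the operator in parentheses has eigenvalues
$$\frac{\kappa_t\nu+\kappa_tq_t\nu^2}{(1+q_t\nu)^2}=g\nu.$$
It therefore equals $M_{t+1}$. ∎

**Lemma A.2.** With probability at least $1-\delta$, $|\langle P_t^{-1}x_t,\zeta_t\rangle|\le w_t$ for all $t\le T$.

*Proof.* If $\sigma=0$, then $\zeta_t=0$. Assume $\sigma>0$.

*Oblivious inputs.* The abstention decisions do not depend on the labels. Hence $\zeta_t=\sum_{j<t}\xi_jv_{j,t}$ for deterministic vectors $v_{j,t}$. The operator $C_t=\sum_jv_{j,t}v_{j,t}^\top$ satisfies $C_t\preceq M_t/\lambda$, because by induction
$$C_{t+1}=G_t(C_t+\chi_tx_tx_t^\top/\lambda^2)G_t\preceq G_tN_tG_t/\lambda\preceq M_{t+1}/\lambda.$$
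Thus $\langle P_t^{-1}x_t,\zeta_t\rangle$ is sub-Gaussian with variance proxy $\sigma^2w_t^2/\lambda$. Its absolute value exceeds $w_t$ with probability at most $2e^{-\lambda/(2\sigma^2)}\le\delta/T$. A union bound completes this case.

*Adaptive inputs.* We apply the method of mixtures, as in [6], one step at a time. Put
$$Z_t=\frac{\lambda}{2\sigma^2}\|\zeta_t\|_{P_t^{-1}}^2,\qquad Z_t^+=\frac{\lambda}{2\sigma^2}\|\zeta_t+\chi_t\xi_tx_t/\lambda\|^2_{(N_t+B^{-2}I)^{-1}}.$$
Suppose $\chi_t=1$, and let $\beta=w_t^2/\lambda$ and $u=\langle x_t,P_t^{-1}\zeta_t\rangle$. The Sherman–Morrison formula gives
$$Z_t^+-Z_t=\frac{\beta\xi_t^2+2u\xi_t-u^2}{2\sigma^2(1+\beta)}.$$
Evaluating a Gaussian integral then gives
$$e^{Z_t^+-Z_t-\gamma_t/2}=\mathbb E_{v\sim\mathcal N(u,\sigma^2\beta)}\exp\Big(\frac{v\xi_t}{\sigma^2}-\frac{v^2}{2\sigma^2}\Big).$$
By Assumption 2.2, the left side has conditional expectation at most one. If $\chi_t=0$, it equals one.

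The inequality $g^2/(g\nu+B^{-2})\le\kappa_t/(\nu+B^{-2})$ shows that $Z_{t+1}\le\kappa_tZ_t^+$. Define $\Gamma_1=0$ and $\Gamma_{t+1}=\kappa_t(\Gamma_t+\gamma_t/2)$. By Jensen's inequality and induction,
$$\mathbb Ee^{Z_{t+1}-\Gamma_{t+1}}\le\big(\mathbb Ee^{Z_t^+-\Gamma_t-\gamma_t/2}\big)^{\kappa_t}\le1.$$
So with probability at least $1-\delta$, we have $Z_t\le\Gamma_t+\ln(T/\delta)$ for all $t$.

It remains to bound $\Gamma_t=\frac12\sum_{j<t}\omega_j\gamma_j$, where $\omega_j=\prod_{i=j}^{t-1}\kappa_i$. For each integer $k\ge0$, the rounds with $\omega_j\in(2^{-k-1},2^{-k}]$ form an interval. Its total drift is below $W$, because the product of $1+L(i)/W$ over its transitions is below $2$.

By Corollary B.2, which is deterministic and does not use this appendix, the sum of $\gamma_j$ over such an interval is at most $18D\iota+423D\le133D\iota$. Summing over $k$ gives $\Gamma_t\le133D\iota$. Hence $Z_t\le\Lambda$, so $\|\zeta_t\|_{P_t^{-1}}\le1$. Cauchy–Schwarz finishes the proof. ∎

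*Proof of Theorem 2.3.* Let $z=P_t^{-1}x_t$, so that $w_t^2=\|z\|_{M_t}^2+B^{-2}\|z\|^2$. By (5),
$$\hat y_t-\langle\theta_t,x_t\rangle=\langle z,\alpha_t\rangle+\langle z,\zeta_t\rangle-B^{-2}\langle z,\theta_t\rangle.$$
Each term has absolute value at most $w_t$, by Lemma A.1, Lemma A.2 and $\|\theta_t\|\le B$, respectively. ∎

## B Proof of Optimality Guarantee

### B.1 Bounding the Abstentions from Above

**Lemma B.1.** Run the operator updates in (2) and (3) on $\mathcal I=[t_0,t_1]$, starting from $M_{t_0}=0$. Allow arbitrary $\chi_t\in\{0,1\}$, and let $m=\sum_{t\in\mathcal I}\chi_t$. Then
$$\sum_{t\in\mathcal I}\gamma_t\le4D\ln\Big(1+\frac{B^2m}{4D\lambda}\Big)+\frac{4DV_{\mathcal I}}W+3A\sqrt{\frac{WV_{\mathcal I}m}{\lambda}}+\frac{B^2a_{D+1}^2m}{\lambda}.$$

*Proof.* **Step 1: the loss from one widening.** Define the finite-rank positive semidefinite operators
$$\Delta_t=N_t-M_{t+1},\qquad Y_t=\ln(I+q_tN_t),\qquad H_t=\ln(I+B^2N_t)-\ln(I+B^2M_{t+1}).$$
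The matrix determinant lemma gives $\gamma_t=\operatorname{tr}\ln(I+B^2N_t)-\operatorname{tr}\ln(I+B^2M_t)$. Telescoping,
$$\sum_{t\in\mathcal I}\gamma_t=\operatorname{tr}\ln(I+B^2N_{t_1})+\sum_{t_0\le t<t_1}\operatorname{tr}H_t. \tag{6}$$

We claim that
$$H_t\preceq B^2\Delta_t,\qquad H_t\preceq\frac{L(t)}WI+Y_t,\qquad Y_t^2\preceq q_t\Delta_t. \tag{7}$$
All three can be checked on eigenvalues. The first holds because $\ln(1+\cdot)$ is 1-Lipschitz on $[0,\infty)$. The second follows from
$$\frac{1+B^2\nu}{1+B^2g\nu}\le\frac1g=\Big(1+\frac{L(t)}W\Big)(1+q_t\nu).$$
For the third, use $\ln^2(1+z)\le z^2/(1+z)$ and $\nu-g\nu\ge q_t\nu^2/(1+q_t\nu)$.

For every orthogonal projection $Q$, a second telescoping sum gives
$$\operatorname{tr}(QN_{t_1})+\sum_{t_0\le t<t_1}\operatorname{tr}(Q\Delta_t)=\frac1\lambda\sum_{t\in\mathcal I}\chi_t\|Qx_t\|^2. \tag{8}$$

**Step 2: groups of directions.** Let $\mathcal S_n$ attain the width $a_n$. If an infimum is not attained, use near-minimizers and pass to the limit in the final inequality.

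Put $J=\lfloor\log_2D\rfloor$ and $F_0=\{0\}$. Let $F_i=F_{i-1}+\mathcal S_{2^i}$ for $1\le i\le J$, and let $F_{J+1}=F_J+\mathcal S_{D+1}$. For $0\le i\le J$, let $Q_i$ project onto $F_{i+1}\cap F_i^\perp$. Put $\Pi=I-\sum_iQ_i$. For all $x\in\mathcal X$,
$$\operatorname{rank}Q_i\le2^{i+1},\qquad \|Q_ix\|\le a_{2^i},\qquad \|\Pi x\|\le a_{D+1},\qquad \dim F_{J+1}\le4D.$$

By Cauchy–Schwarz, (7) and (8), with sums over $t_0\le t<t_1$,
$$\sum_t\operatorname{tr}(Q_iY_t)\le\sum_t\sqrt{2^{i+1}\operatorname{tr}(Q_iY_t^2)}\le\sum_t\sqrt{2^{i+1}q_t\operatorname{tr}(Q_i\Delta_t)}\le2^{(i+1)/2}a_{2^i}\sqrt{\frac{WV_{\mathcal I}m}\lambda}.$$
Since $\sum_{2^{i-1}<n\le2^i}a_n/\sqrt n\ge2^{i/2-1}a_{2^i}$, we have $\sum_{i\le J}2^{(i+1)/2}a_{2^i}\le3A$. The second inequality of (7) now yields
$$\sum_t\operatorname{tr}\big((I-\Pi)H_t\big)\le\frac{4DV_{\mathcal I}}W+3A\sqrt{\frac{WV_{\mathcal I}m}\lambda}. \tag{9}$$

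**Step 3: the remaining terms.** The first inequality of (7), together with (8), gives
$$\operatorname{tr}\big(\Pi\ln(I+B^2N_{t_1})\big)+\sum_t\operatorname{tr}(\Pi H_t)\le\frac{B^2a_{D+1}^2m}\lambda. \tag{10}$$
For a unit vector $v$, Jensen's inequality gives $\langle v,\ln(I+B^2N_{t_1})v\rangle\le\ln(1+B^2\langle v,N_{t_1}v\rangle)$. Sum over an orthonormal basis of $F_{J+1}$, and use concavity and $\operatorname{tr}N_{t_1}\le m/\lambda$:
$$\operatorname{tr}\big((I-\Pi)\ln(I+B^2N_{t_1})\big)\le4D\ln\Big(1+\frac{B^2m}{4D\lambda}\Big). \tag{11}$$
Substitute (9)–(11) into (6). ∎

**Corollary B.2.** If TV-KWIK abstains $m$ times in an interval $\mathcal I$, then
$$\frac{m\varepsilon^2}{10\lambda}\le\sum_{t\in\mathcal I}\gamma_t\le18D\iota+423R,\qquad R=\frac{\sqrt D\,A\,V_{\mathcal I}}{\varepsilon}=\frac{DV_{\mathcal I}}W.$$

*Proof.* At an abstention, $w_t>\varepsilon/3$. Since $\lambda\ge\varepsilon^2$,
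$$\gamma_t\ge\ln\Big(1+\frac{\varepsilon^2}{9\lambda}\Big)\ge\frac{\varepsilon^2}{10\lambda}.$$
This proves the left inequality.

Now run an auxiliary recursion on $\mathcal I$, started from zero, with the same inputs and the same $\chi_t$. The map $N\mapsto N(I+qN)^{-1}$ is operator monotone. So the auxiliary operators satisfy $\tilde M_t\preceq M_t$, and hence $\tilde\gamma_t\ge\gamma_t$.

Put $S=\sum_{t\in\mathcal I}\tilde\gamma_t$ and $\rho=m\varepsilon^2/\lambda\le10S$. Lemma B.1, the choice of $W$ and $a_{D+1}\le\varepsilon/(6B)$ give
$$S\le4D\ln\Big(1+\frac{B^2}{\varepsilon^2}\cdot\frac{\rho}{4D}\Big)+4R+3\sqrt{R\rho}+\frac\rho{36}.$$
The first term is at most $4D\iota+\rho/40$, because $1+\beta z\le40\beta(1+z/40)$ for $\beta\ge1$. Also $3\sqrt{R\rho}\le90R+\rho/40$. Therefore
$$S\le4D\iota+94R+\tfrac7{90}\rho\le4D\iota+94R+\tfrac79S.$$
Rearranging proves the right inequality. ∎

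Theorem 2.4 follows from Corollary B.2 and the definition of $\lambda$.

### B.2 Bounding the Abstentions from Below

All lower bounds use independent $\mathcal N(0,\sigma^2)$ noise. In the next lemma, $|\cdot|$ is the seminorm in which drift is bounded. It is either $\|u\|$ or $\sup_{x\in\mathcal X}|\langle u,x\rangle|$, and in both cases $|u|\le\|u\|$.

**Lemma B.3.** Let $\delta\le1/32$. Suppose there are inputs $z_1,\dots,z_K\in\mathcal X$ and vectors $u^i_j$, $1\le j\le i\le K$, such that
$$\|u_j^i\|\le r\le B,\qquad |u_{j+1}^i-u_j^i|\le h,\qquad \langle u_j^i,z_j\rangle=\begin{cases}0&j<i,\\3\varepsilon&j=i.\end{cases}$$
Then $\mathfrak N^{\rm obl}\ge c\,\mathcal R\big(\varepsilon/(h+r/K)\big)$.

*Proof.* Let $\ell=1+\lfloor\sigma^2\ln(1/\delta)/(18\varepsilon^2)\rfloor$. The inputs repeat the following cycle. For $j=1,\dots,K$, present $z_j$ for a block of $\ell$ *active* rounds, and then present $0$ for $\lfloor h/L\rfloor$ rounds. End the cycle with $\lfloor r/L\rfloor$ further zero inputs. In every prefix, the fraction of active rounds is at least
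$$\frac{K\ell}{K\ell+(Kh+r)/L}\ge\frac12\min\Big\{1,\frac{\ell L}{h+r/K}\Big\}.$$
It suffices to show that, when the target is always zero, a reliable learner abstains in each active round with probability at least $1/2$.

Fix a round $t$ in block $i$ of some cycle. Define an alternative target that is zero throughout the active rounds of earlier cycles. It equals $u_j^i$ during block $j\le i$ of the current cycle, moves linearly during the intervening gaps, and stays constant afterwards. If the current cycle is the first, it starts at $u_1^i$. The gaps are long enough for this path to be admissible.

Give the learner all labels before round $t$. Their means under the two targets differ in at most $\ell-1$ rounds, each time by $3\varepsilon$. Let $\mathcal A$ be the event that the learner predicts in round $t$ with $|\hat y_t|\le\varepsilon$. Under the alternative, this is an error, so $\mathcal A$ has probability at most $\delta$. For $\sigma>0$, Cauchy–Schwarz applied to the Gaussian likelihood ratio bounds its probability under the zero target by
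$$\sqrt{\delta\exp\big(9\varepsilon^2(\ell-1)/\sigma^2\big)}\le\delta^{1/4}.$$
For $\sigma=0$, we have $\ell=1$ and the two laws coincide, so the same bound holds.

Under the zero target, every other prediction in round $t$ is an error. The probability of predicting is thus at most $\delta^{1/4}+\delta<1/2$. ∎

*Proof of Theorem 2.5(i).* Fix $n\le D'$. By compactness and the definition of the widths, we can successively choose $z_1,\dots,z_n\in\mathcal X$ such that the component $v_i$ of $z_i$ orthogonal to its predecessors has norm at least $a_n$. Apply Lemma B.3 with $u_j^i=3\varepsilon v_i/\|v_i\|^2$, $K=n$, $h=0$ and $r=3\varepsilon/a_n$. ∎

The next construction uses nearly orthogonal vectors, as do the misspecification bounds of [13, 14]. Here the target is exactly linear in every round, and its movement cancels the residuals.

**Lemma B.4.** Let $p$ be prime, let $k,n\ge1$ be integers, and let $a,a'\in(0,1]$. Put $K=p^{k+1}$ and $\mu=k/p$. The set
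$$\{(x',x'')\in\mathbb R^n\times\mathbb R^{p^2}:\ \|x'\|^2/a^2+\|x''\|^2/a'^2\le1\}$$
contains points $z_1,\dots,z_K$ for which there are vectors $u_j^i$ with the inner products required by Lemma B.3 and
$$\|u_j^i\|^2\le18\varepsilon^2\Big(\frac{n\mu^2}{a^2}+\frac1{a'^2}\Big),\qquad \|u_{j+1}^i-u_j^i\|\le\frac{3\sqrt2\,\varepsilon\mu}{a\sqrt n},\qquad \max_l|\langle u_{j+1}^i-u_j^i,z_l\rangle|\le\frac{3\varepsilon\mu}n.$$

*Proof.* Following DeVore [19], enumerate the $K$ polynomials of degree at most $k$ over $\mathbb F_p$. Let $\psi_j\in\mathbb R^{p^2}$ be $p^{-1/2}$ times the indicator of the graph of the $j$th polynomial. These are unit vectors. A nonzero polynomial of degree at most $k$ has at most $k$ roots, so $\langle\psi_i,\psi_j\rangle\in[0,\mu]$ for $i\ne j$.

Index the coordinates of $\mathbb R^n$ modulo $n$, and set $z_j=(ae_j,a'\psi_j)/\sqrt2$. Fix $i$. Define $v_1,\dots,v_i\in\mathbb R^n$ by first prescribing
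$$v_j[j]=\langle\psi_i,\psi_j\rangle\quad(j<i),\qquad v_i[i]=0.$$
Each coordinate is prescribed at indices spaced $n$ apart. Interpolate it linearly between those indices and extend it constantly beyond them. Set it to zero if it is never prescribed. Every coordinate then lies in $[0,\mu]$ and changes by at most $\mu/n$ per index. Put
$$u_j^i=3\sqrt2\,\varepsilon\,(-v_j/a,\ \psi_i/a').$$
Then $\langle u_j^i,z_j\rangle=3\varepsilon(\langle\psi_i,\psi_j\rangle-v_j[j])$, as required. The three bounds follow from the coordinatewise bounds on $v_j$ and $v_{j+1}-v_j$. ∎

*Proof of Theorem 2.5(ii).* Fix $n\le D'$. If $D'<8$, part (i) suffices. Otherwise, Bertrand's postulate gives a prime $p$ with $D'/8\le p^2\le D'/2$. Let $k$ be the least integer with $p^{k+1}\ge D'B/\varepsilon$. Since $2D'\le p^6$, we have $1\le k\le6k_0$. Put $\mu=k/p$.

If $n\mu^2>1$, then $na_n\ge\sqrt n\,a_np/k$, and part (i) again suffices.

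Otherwise $n\le p^2$, so $n+p^2\le D'$. Apply Lemma B.4 in the first $n+p^2$ coordinates, with $a=a_n$ and $a'=a_{D'}$. The resulting inputs lie in $\mathcal X$, and $\|u_j^i\|\le6\varepsilon/a_{D'}\le B$.

Take $r=B$ and $h=3\sqrt2\,\varepsilon\mu/(a_n\sqrt n)$ in Lemma B.3. Then $r/K\le\varepsilon/D'\le h$, so
$$\frac{\varepsilon}{h+r/K}\ge\frac{a_n\sqrt n\,p}{6\sqrt2\,k}\ge\frac{a_n\sqrt{nD'}}{144k_0}.\qquad∎$$

### B.3 Adaptive Inputs

Lattimore [20] showed that adaptive covariates can inflate the squared estimation error by a factor $d$. We give a separate argument for abstentions.

*Proof of Theorem 2.5(iii).* Assume $\sigma>0$. Put $r=24\varepsilon$ and $\ell=1+\lfloor d^2\sigma^2/r^2\rfloor$. Environment $\mathcal E$ alternates blocks of $\ell$ active rounds with gaps of $\lfloor10r/L\rfloor$ zero inputs.

For each block, it independently draws $\theta\sim\mathcal N(0,r^2I/d)$. The target during the block is $\theta$ if $\|\theta\|\le5r$, and zero otherwise. The target moves linearly in the gaps. This is admissible, and by Markov's inequality a given block is truncated with probability at most $1/25$.

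Let $(\bar\theta_t,\Sigma_t)$ be the Gaussian posterior mean and covariance computed from the labels revealed so far in the current block, ignoring truncation. In an active round, $\mathcal E$ presents $x_t=v/\|v\|$ for a fresh $v\sim\mathcal N(0,\Sigma_t)$.

At most $\ell-1$ labels have been revealed in the block, so $\operatorname{tr}\Sigma_t^{-1}\le2d^2/r^2$. Hence $\operatorname{tr}\Sigma_t\ge d^2/\operatorname{tr}\Sigma_t^{-1}\ge r^2/2$. Conditionally on the past,
$$\Pr(\|v\|\le\varepsilon)\le\sqrt e\,\mathbb Ee^{-\|v\|^2/(2\varepsilon^2)}=\sqrt{\frac{e}{\det(I+\Sigma_t/\varepsilon^2)}}\le\frac{\sqrt{2e}\,\varepsilon}r<\frac1{10}.$$

Fix an active round $t$. Let $\mathcal E'$ agree with $\mathcal E$ before $t$. In round $t$ it instead uses $v=\tau(\theta-\bar\theta_t)$, where $\tau$ is an independent fair sign, and afterwards it presents zero inputs.

Temporarily remove truncation in the current block from both environments. This changes the probability of any event by at most $1/25$. Given the history before $t$ and the learner's randomness, $\theta-\bar\theta_t$ now has law $\mathcal N(0,\Sigma_t)$. The learner therefore predicts in round $t$ with the same probability $\pi$ in both environments.

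In the untruncated $\mathcal E'$, symmetry makes $\tau$ independent of the history, the learner's randomness and $v$. Moreover,
$$\langle\theta,x_t\rangle=\langle\bar\theta_t,x_t\rangle+\tau\|v\|.$$
If $\|v\|>\varepsilon$, any prediction is wrong for at least one value of $\tau$. Reliability in $\mathcal E'$ thus gives
$$\tfrac12\big(\pi-\tfrac1{10}\big)\le\delta+\tfrac1{25}.$$
After restoring truncation, the probability of predicting in round $t$ of $\mathcal E$ is at most $2\delta+0.22<1/2$.

At least a fraction $\frac12\min\{1,\ell L/(10r)\}$ of the rounds are active, and $\ell\ge d^2\sigma^2/r^2$. This proves the claim. ∎

## C Proofs for the Examples

*Proof of Corollary 3.1.* We have $A\ge\sqrt D\,a_D>\sqrt D\,\varepsilon/(6B)$. So $V\ge B\iota$ implies $D\iota\le6\sqrt D\,AV/\varepsilon$. Also $\ln(2T/\delta)\le3\ln(1/\delta)$. Theorems 2.3 and 2.4 therefore give
$$\mathfrak N^{\rm obl}\le C\,\mathcal R(\sqrt D\,A).$$

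For the ball, $D=D'=d$ and $A\le2\sqrt d$. Theorem 2.5(i) with $n=d$ matches this bound. For adaptive inputs, use the second value of $\Lambda$ in the upper bound, and combine parts (i) and (iii) for the lower bound.

If $a_n\asymp n^{-s}$, then $D\asymp D'\asymp(B/\varepsilon)^{1/s}$. For $s<1/2$, we have $\sqrt D\,A\asymp D^{1-s}$, which part (i) matches with $n=D'$. For $s>1/2$, both $A$ and $k_0$ are bounded in terms of $s$, and part (ii) matches $\sqrt D$ with $n=1$. ∎

*Proof of Theorem 3.2.* (i) For the upper bound, we may assume that $\mathcal X$ spans $\mathbb R^d$. John's theorem gives a linear change of coordinates after which the symmetric convex hull of $\mathcal X$ lies in the unit ball and contains the ball of radius $d^{-1/2}$. In the dual coordinates,
$$\|u\|\le\sqrt d\,\sup_{x\in\mathcal X}|\langle u,x\rangle|.$$
Assumption 2.1 thus holds with $\sqrt dB$ and $\sqrt dL$. Theorem 2.4, with $D\le d$ and $A\le2\sqrt d$, gives $C\mathcal R(d^{3/2})$. The start-up term $d(\iota+\ln d)$ is absorbed because $V\ge B\iota$.

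For the lower bound, Theorem 2.5(i) on the ball covers $d<8$. Otherwise, choose a prime with $d/8\le p^2\le d/2$. Apply Lemma B.4 with $k=2$, $n=p^2$ and $a=a'=1$, and take $\mathcal X=\{0,z_1,\dots,z_{p^3}\}$. Lemma B.3 applies in the pointwise seminorm with $r=10\varepsilon$ and $h=6\varepsilon/p^3$. It gives $c\,\mathcal R(p^3/16)$, which has order $\mathcal R(d^{3/2})$.

(ii) Assume $1\le E<\infty$, as the other cases are immediate. Put $\eta=\varepsilon/\sqrt E$. Divide the rounds greedily into at most $1+V/\eta$ intervals, each with total drift at most $\eta$.

Within an interval, retain all $f\in\mathcal F$ that lie within $\eta$ of every label revealed in that interval. The current target is always retained. If the retained values at $x_t$ have diameter at most $2\varepsilon$, predict the midpoint of their range. Otherwise abstain. Every prediction is then correct to within $\varepsilon$.

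Suppose an interval contained $E+1$ abstentions. At each of the first $E+1$, two retained functions would differ by more than $2\varepsilon$, while their squared differences at the earlier abstentions would sum to at most $4E\eta^2=4\varepsilon^2$. This contradicts the definition of $E$. The total number of abstentions is therefore at most $E(1+V/\eta)$.

For optimality, take the domain from the lower bound in (i), with the class $\|\theta\|\le10\varepsilon$. This class contains all the targets used there. Along a sequence defining $E$, put
$$\Omega_i=\frac{I}{400\varepsilon^2}+\sum_{j<i}\frac{x_jx_j^\top}{4\varepsilon^2}.$$
The difference $u$ of the two parameters witnessing index $i$ satisfies $\|u\|_{\Omega_i}^2\le2$. Hence $\|x_i\|_{\Omega_i^{-1}}^2>2\varepsilon^2$, and $\det\Omega_{i+1}\ge\frac32\det\Omega_i$. Comparing determinant and trace gives $(3/2)^E\le(1+100E/d)^d$, so $E=O(d)$. The lower bound in (i) is thus at least $c\,\mathcal R(E^{3/2})$. ∎
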